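\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}[section]
\newtheorem{deff}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\Lc}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\dist}{\operatorname{dist}}

\title{Variational Bayes on Manifolds at a Nearly Optimal Rate without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian stochastic gradient descent with momentum is the optimizer behind manifold Variational Bayes (VB). Tran, Nguyen and Nguyen proved that it brings the squared gradient norm of a non-convex objective down to $\mathcal O(T^{-1/2})$ in $T$ iterations, and variance-reduced methods reach $\mathcal O(T^{-2/3})$. This paper shows that the original recursion, with one gradient estimate per iteration, reaches $\mathcal O(T^{-1+\epsilon})$ with high probability, for every $\epsilon>0$ and every $C^\infty$ objective with compact sublevel sets on a finite-dimensional manifold. No algorithm can do better than $1/T$. We assume no convexity, no \L ojasiewicz inequality and no non-degeneracy of the critical points, and the noise may be any martingale difference with bounded moments. The step sizes are deterministic and depend only on $T$ and $\epsilon$, and the output is an iterate selected without further gradient evaluations. The constants depend on the dimension and are not explicit. As an application, Manifold Gaussian VB with a one-sample score-function estimator attains this rate for posteriors that need be neither log-concave nor continuous.

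\medskip
\noindent\textbf{Keywords.} Variational Bayes, Riemannian manifold, momentum, stochastic approximation, step-size schedule, semialgebraic geometry.
\end{abstract}

\section{Introduction}
Variational Bayes (VB) turns posterior inference into optimization, and its cost is governed by the number of noisy gradients that the optimizer needs. When the variational parameter is constrained, as a covariance matrix is, it is natural to optimize over a Riemannian manifold. \citet{TNN} proposed to do so by stochastic gradient descent (SGD) with momentum, using a retraction and a vector transport. For a non-convex cost function $\Lc$, their main theorem gives
\begin{equation}\label{eq:old}
\min_{1\le i\le T}\E|\nabla\Lc(\lambda_{i+1})|^2\le C/\sqrt T,
\end{equation}
provided that the noise is bounded and the iterates stay in a suitable neighborhood.

The statistical limit for $T$ noisy gradients is $1/T$. Rates close to this limit are known for SGD under strong convexity or gradient domination, which are restrictive assumptions in VB. VB objectives do have another useful property. They are integrals against a smooth family of densities, so they are usually infinitely differentiable even when the model is not. We show that this is enough. The paper makes three contributions.
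\begin{itemize}
\item We construct a step-size schedule under which the recursion of \citet{TNN} produces an iterate $\widehat\lambda$ with $|\nabla\Lc(\widehat\lambda)|^2\le CT^{-1+\epsilon}$, for any smooth non-convex cost function. The exponent $1$ is the best possible.
\item We replace bounded noise by moment bounds. When a sublevel set is compact, we prove that the iterates stay in it with high probability instead of assuming it.
\item We verify all the assumptions for Manifold Gaussian VB, under nothing more than a growth condition on the log-posterior.
\end{itemize}

Section \ref{sec:review} recalls the optimization problem and reviews earlier work. Section \ref{sec:alg} describes the schedule, and Section \ref{sec:conv} states the convergence theorem and a lower bound. Section \ref{sec:app} treats Gaussian VB and Section \ref{sec:concl} discusses what remains open. All proofs are in the Appendix.

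\section{Stochastic optimization for VB on manifolds}\label{sec:review}
Given a prior $p(\theta)$, a likelihood $p(y|\theta)$ and a family of densities $q_\lambda$, $\lambda\in\M$, VB minimizes the negative lower bound
\begin{equation}\label{eq:elbo}
\Lc(\lambda)=\E_{q_\lambda}\Big[\log\frac{q_\lambda(\theta)}{p(\theta)p(y|\theta)}\Big]=\mathrm{KL}\big(q_\lambda\,\|\,p(\cdot|y)\big)-\log p(y).
\end{equation}
Until Section \ref{sec:app}, $\Lc$ may be any cost function. Throughout, $\M$ is a connected finite-dimensional $C^\infty$ Riemannian manifold without boundary, and $\nabla\Lc$ is the Riemannian gradient. For the Fisher--Rao metric this is the natural gradient.

We fix a smooth retraction $R$ and a smooth vector transport $\Gamma$ \citep{AMS}. Thus $R_\lambda:T_\lambda\M\to\M$ sends $0$ to $\lambda$ and has the identity as its derivative at $0$. The linear map $\Gamma_{\lambda\to R_\lambda(\xi)}:T_\lambda\M\to T_{R_\lambda(\xi)}\M$ depends smoothly on $(\lambda,\xi)$ and is the identity when $\xi=0$. It need not be an isometry. For a momentum weight $\zeta\in[0,1)$, step sizes $\gamma_i>0$ and a fixed $\lambda_0\in\M$, the recursion is
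\begin{equation}\label{eq:rec}
\left\{
\begin{aligned}
Y_0&=\gamma_0\big(\nabla\Lc(\lambda_0)+\Delta M_0\big),\\
\lambda_{i+1}&=R_{\lambda_i}(-Y_i),\\
Y_{i+1}&=\zeta\,\Gamma_{\lambda_i\to\lambda_{i+1}}(Y_i)+\gamma_{i+1}\big(\nabla\Lc(\lambda_{i+1})+\Delta M_{i+1}\big),
\end{aligned}\right.
\end{equation}
where $\Delta M_i\in T_{\lambda_i}\M$ is the error of the $i$th gradient estimate. The bound \eqref{eq:old} is for $\gamma_i\equiv T^{-1/2}$.

\subsection*{Related work}
Non-convex rates are quoted here for the squared gradient norm after $T$ gradient estimates, ignoring logarithms. Almost sure convergence of Riemannian SGD is due to \citet{Bonnabel}. Recursive variance reduction improves \eqref{eq:old} to $T^{-2/3}$ \citep{ZYF,HanGao,XJLS}. It evaluates the same sample at two points and needs the sampled gradients to be Lipschitz in mean square. In Euclidean space, a Lipschitz Hessian gives $T^{-4/7}$ \citep{FLZ}, and a Lipschitz $p$th derivative gives $T^{-2p/(3p+1)}$ with several extrapolated queries per step \citep{He}. None of these exponents exceeds $2/3$, in line with the lower bounds of \citet{Arj23,Arj20}. Those lower bounds use a dimension that grows with $T$, so they do not apply to a given manifold.

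The rate $1/T$ is available under geodesic strong convexity or near a non-degenerate minimizer \citep{ZhangSra,TFBJ}, and for natural-gradient Gaussian VB with a smooth, strongly log-concave posterior \citep{LaiChen}. For a fixed non-convex objective, the closest results we know are those of \citet{Tadic} and \citet{QMM}. They prove almost sure rates for SGD, without and with momentum, under a \L ojasiewicz inequality. These rates deteriorate as the limiting critical point becomes more degenerate, and a $C^\infty$ function need not satisfy such an inequality at all. In fixed dimension one could approach $1/T$ by exhaustive search, estimating $\nabla\Lc$ on a whole compact set by nonparametric regression \citep{Stone}. To our knowledge, it was not known that SGD, with or without momentum, can approach this rate for all smooth objectives, even in $\R^d$.

Our proof uses stratifications, in the tradition of \citet{BDLS} and \citet{DDKL}. \citet{Schechtman} stratifies the limits of gradients of definable families, and \citet{LaiSong} and \citet{CS} use stratifications to obtain quantitative results for subgradient methods. Lemma \ref{lm:cells} below is a relative of Schechtman's theorem that also supplies Lipschitz vector fields, in the spirit of \citet{Parusinski}. We derive it from a selection theorem of \citet{FS}. Proving a one-step improvement by compactness and iterating it over scales is a standard method in elliptic regularity \citep{Giaquinta}. The counting of values in Lemma \ref{lm:cross} follows ideas of \citet{Yomdin} and \citet{Kurdyka}.

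\section{Manifold VB with a sparse-digit schedule}\label{sec:alg}
We leave the recursion \eqref{eq:rec} unchanged and specify only its step sizes and its output.

\subsection{Step sizes}
Fix $\beta\in(0,1/2)$ and an integer $N\ge1$. The run consists of $2^N$ epochs, numbered $0,\dots,2^N-1$. Define the set of \emph{checkpoints}
\[
A=\{a\in\{0,\dots,2^N-1\}:\ a\text{ has at most }\beta N\text{ non-zero binary digits}\},
\]
and let $d_j=j-\max\{a\in A:a\le j\}$. Epoch $j$ consists of
\begin{equation}\label{eq:sched}
T_j=\Big\lceil\frac{4^N}{1+d_j}\Big\rceil\quad\text{iterations, each with step size }\frac1{T_j}.
\end{equation}
The step sizes in each epoch add up to one. The step size drops to $4^{-N}$ at every checkpoint and grows until the next one, never exceeding $2^{-N}$.

Checkpoints are rare. With $H(\beta)=-\beta\log_2\beta-(1-\beta)\log_2(1-\beta)$, the usual bound on binomial sums gives $|A|\le2^{H(\beta)N}$. Summing a harmonic series after each checkpoint, the total number of iterations $\overline T_N=\sum_jT_j$ satisfies
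\begin{equation}\label{eq:cost}
4^N\le\overline T_N\le\min\big\{8^N,\ (N+2)\,2^{(2+H(\beta))N}\big\}.
\end{equation}

\subsection{Output}
Let $X_j$ be the iterate at the start of epoch $j$, and $X_{2^N}$ the final iterate. We return the starting point of the checkpoint epoch with the smallest displacement. Here $\dist$ is the Riemannian distance, or any distance that is Lipschitz equivalent to it on compact sets, such as the Frobenius distance on an embedded matrix manifold.

\medskip
\begin{algorithm}[H]
\KwIn{Budget $T\ge 8$, parameter $\beta$, momentum weight $\zeta$, initial point $\lambda_0$.}
Let $N$ be the largest integer with $\overline T_N\le T$\;
\For{$j=0,\dots,2^N-1$}{
Continue \eqref{eq:rec} for $T_j$ iterations with step size $1/T_j$, moving from $X_j$ to $X_{j+1}$\;
}
Let $\widehat a$ be the first minimizer of $\dist(X_a,X_{a+1})$ over $a\in A$\;
\KwOut{$\widehat\lambda=X_{\widehat a}$.}
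\caption{Manifold VB with the sparse-digit schedule}\label{alg}
\end{algorithm}
\medskip

The momentum is never reset, and only the best checkpoint found so far has to be stored.

\section{Convergence analysis}\label{sec:conv}
Let $\mathcal F_i$ be the $\sigma$-field generated by $\Delta M_0,\dots,\Delta M_{i-1}$, so that $\lambda_i$ is $\mathcal F_i$-measurable.

\begin{deff}
The noise has \emph{bounded moments on} $\K\subset\M$ if there are finite constants $m_p$ such that, for all $i\ge0$ and $p\ge2$, on the event $\{\lambda_i\in\K\}$,
\[
\E(\Delta M_i\,|\,\mathcal F_i)=0,\qquad\E(|\Delta M_i|^p\,|\,\mathcal F_i)\le m_p.
\]
\end{deff}
The law of the noise may depend on the whole past, and it need not be continuous in $\lambda_i$.

\begin{thm}\label{thm}
Let $\K\subset\M$ be compact, and suppose that
\begin{itemize}
\item $\Lc$ is of class $C^\infty$;
\item the noise has bounded moments on $\K$;
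\item either {\rm(a)} $\{\lambda:\Lc(\lambda)\le\Lc(\lambda_0)+1\}\subset\K$, or {\rm(b)} all iterates lie in $\K$ almost surely.
\end{itemize}
Given $\epsilon\in(0,1)$, choose $\beta\in(0,1/2)$ with $2-2\beta>(1-\epsilon)(2+H(\beta))$. Then there are constants $C$ and $C_p$, $p\ge1$, such that for every $T\ge8$, with probability at least $1-C_pT^{-p}$, all iterates of Algorithm \ref{alg} lie in $\K$ and
\begin{equation}\label{eq:main}
|\nabla\Lc(\widehat\lambda)|^2\le\frac{C}{T^{1-\epsilon}}.
\end{equation}
If {\rm(b)} holds or $\nabla\Lc$ is bounded, then also $\E|\nabla\Lc(\widehat\lambda)|^2=\mathcal O(T^{-1+\epsilon})$.
\end{thm}

Condition (a) is automatic on a compact manifold, such as a Stiefel or Grassmann manifold. The constants $C$ and $C_p$ depend on $\Lc$ only through bounds on finitely many derivatives in a neighborhood of $\K$, the number of which is determined by $\beta$ and $\dim\M$. They are therefore uniform over families of cost functions whose critical points merge or degenerate. They depend on the noise only through the $m_p$.

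Compared with \eqref{eq:old}, the theorem asks for more derivatives and for less from the noise. Its guarantee concerns an iterate identified from the run, whereas \eqref{eq:old} concerns the best deterministic index. The constants come from compactness arguments, and we have no explicit bound on them.

The reason for the schedule is as follows. With time measured in epochs, the iterates follow a perturbed gradient flow. We prove that such a path is extremely close to a polynomial curve on some dyadic subinterval, of relative length $2^{-m}$ say (Lemma \ref{lm:flat}). The approximation is good enough for the argument to be repeated on the initial segment of that subinterval, of relative length $2^{-qm}$, where $q$ is as large as we like. Each repetition fixes $m$ unknown binary digits of a time, followed by $(q-1)m$ zeros. The search thus ends at a time with few non-zero digits, and the schedule keeps the noise small near all such times.

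The next result shows that the exponent is the best possible. It also addresses the second assertion of Theorem 1 of \citet{TNN}, which states the rate $T^{2\epsilon-2}$ for strongly retraction-convex costs with $\gamma_i\equiv T^{-\epsilon}$.

\begin{prop}\label{prop}
Let $\M=\R$, $\lambda_0=0$ and $\Lc_\vartheta(\lambda)=(\lambda-\vartheta)^2/2$ with $|\vartheta|\le1/4$. Let the $i$th gradient estimate at $\lambda$ be $\lambda-B_i$, where the $B_i\in\{-1,1\}$ are independent with mean $\vartheta$.
\begin{itemize}
\item[\rm(i)] For any algorithm that uses $T$ gradient estimates, there is a $\vartheta$ for which its output satisfies $|\nabla\Lc_\vartheta(\widehat\lambda)|^2\ge1/(16T)$ with probability at least $1/4$.
\item[\rm(ii)] Let $\vartheta=0$, $\epsilon\in(0,1)$ and $\gamma_i\equiv T^{-\epsilon}$. For large $T$, the Euclidean form of \eqref{eq:rec} stays in $[-1,1]$ and has $\E\lambda_T^2\ge cT^{-\epsilon}$, where $c=c(\zeta)>0$.
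\end{itemize}
\end{prop}

The family in (i) satisfies the assumptions of Theorem \ref{thm} uniformly, with $\K=[-2,2]$. By (ii), the rate $T^{2\epsilon-2}$ cannot hold as stated for $\epsilon<2/3$, and for $\epsilon\ge2/3$ it is no faster than $T^{-2/3}$. On the other hand, whenever $\dist(\lambda,\lambda^*)\le C|\nabla\Lc(\lambda)|$ on $\K$, as in the strongly convex case, \eqref{eq:main} gives $\dist(\widehat\lambda,\lambda^*)^2=\mathcal O(T^{-1+\epsilon})$.

\section{Application to Manifold Gaussian VB}\label{sec:app}
Let $q_\lambda=N(\mu,\Sigma)$ and let $\M$ be the set of $\lambda=(\mu,\Sigma)$ with $\mu\in\R^d$ and $\Sigma$ positive definite. Give the tangent vector $(u,U)$ the squared norm $u^\top\Sigma^{-1}u+\operatorname{tr}(\Sigma^{-1}U\Sigma^{-1}U)$, which is within a factor of two of the squared Fisher--Rao norm. The Riemannian gradient is then $(\Sigma\nabla_\mu\Lc,\ \Sigma(\nabla_\Sigma\Lc)\Sigma)$, the direction used by \citet{TNN}. We take their retraction and transport,
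\[
R_\lambda(u,U)=\big(\mu+u,\ \Sigma+U+\tfrac12U\Sigma^{-1}U\big),\qquad
\Gamma_{\lambda_1\to\lambda_2}(u,U)=(u,EUE^\top),
\]
with $E=(\Sigma_2\Sigma_1^{-1})^{1/2}$. Put $h(\theta)=\log\{p(\theta)p(y|\theta)\}$, and estimate the Euclidean gradient of \eqref{eq:elbo} by
\begin{equation}\label{eq:score}
\big(\log q_\lambda(\theta)-h(\theta)\big)\,\nabla_\lambda\log q_\lambda(\theta),
\end{equation}
using one fresh draw $\theta\sim q_\lambda$ per iteration.

\begin{cor}\label{cor}
Suppose that $h$ is measurable, $\int e^h<\infty$, and $|h(\theta)|\le c\,e^{c|\theta|}$ for some $c$. Choose $\beta$ as in Theorem \ref{thm}. From any initial point and for every $p$, Algorithm \ref{alg} with the estimator \eqref{eq:score} satisfies \eqref{eq:main} with probability at least $1-C_pT^{-p}$. It evaluates $h$ at most $T$ times.
\end{cor}

No projection, clipping or assumption on the iterates is involved. The corollary covers, for example, logistic regression and ReLU network classifiers with Gaussian priors, for which $|h|$ grows polynomially.

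\section{Conclusion}\label{sec:concl}
With suitable deterministic step sizes, Riemannian SGD with momentum finds approximate stationary points of smooth non-convex functions at the strongly convex rate, up to an arbitrarily small loss in the exponent. The result is asymptotic, and we make no claim about the schedule at practical budgets. It remains open to bound the constants explicitly, to replace $T^\epsilon$ by a power of $\log T$ for analytic objectives, and to decide whether a monotone schedule can achieve the same rate.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lm}{0}

Throughout, $\eta=\beta/32$ and $\alpha=(1+\eta)/2$. The letter $C$ denotes a constant that may change from line to line, and $\dd f[u]$ is the derivative of $f$ in the direction $u$. Sections \ref{A1}--\ref{A3} are deterministic.

\subsection{Lipschitz vector fields for polynomials}\label{A1}
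Semialgebraic sets have \emph{bounded complexity} if they are described by a bounded number of polynomials of bounded degree. No bound is placed on the coefficients. For functions, the term refers to the graph. We use the following standard facts \citep{BCR,vdD}.
\begin{itemize}
\item A fixed first-order formula in sets of bounded complexity defines a set of bounded complexity. A family of non-empty sets whose graph has bounded complexity has a selection of bounded complexity.
\item A function of one variable of bounded complexity is $C^1$ and monotone on each of boundedly many intervals, which cover its domain up to finitely many points.
\item Given finitely many semialgebraic subsets of $\R^{m+1}$, there is a finite partition of $\R^{m+1}$ into \emph{cells} such that each subset is a union of cells. A cell $S$ is an embedded $C^\infty$ submanifold, semialgebraically diffeomorphic to an open cube. Its projection $S'\subset\R^m$ is also an embedded submanifold, and $S$ is either the graph of a $C^\infty$ function on $S'$ or an open subset of $S'\times\R$.
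\end{itemize}
We also use the following theorem.

\medskip\noindent\textbf{Finiteness principle} \citep[Theorem 1.1]{FS}. \emph{Let $\Phi$ assign a non-empty compact convex subset of $\R^m$ to each point of a metric space. If the restriction of $\Phi$ to every set of at most $2^m$ points has an $L$-Lipschitz selection, then $\Phi$ has a $CL$-Lipschitz selection, where $C$ depends only on $m$.}
\medskip

The first two lemmas are known, the second being a special case of the theorem of \citet{MS}. We include their short proofs.

\begin{lm}\label{lm:one}
Let $g$ be a semialgebraic map from a subset of $\R$ to $\R^m$, and let $L>0$. The sets $\{|g'|>L\}$ and $\{|g'|>L|g|\}$ have Lebesgue measure at most $C\sup|g|/L$ and $C/L$ respectively, where $C$ depends only on $m$ and the complexity of $g$.
\end{lm}
\begin{proof}
It suffices to treat $m=1$. Piecewise monotonicity gives $\int|g'|\le C\sup|g|$, which proves the first bound.

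Up to finitely many points, the second set is a union of boundedly many intervals on which $g$ is $C^1$ and $g,g'$ do not vanish. Take a subinterval of finite length $\ell$ of one of them, and rescale it to $(0,1)$. Then $|(\log|g|)'|>L\ell$, and $g$ satisfies a non-trivial relation $\sum_ja_j(c)g(c)^j=0$ of bounded degree. There is an interval $J\subset(0,1)$ of length at least $1/C$ at distance at least $1/C$ from all complex roots of the non-zero polynomials $a_j$. For these $a_j$, the oscillation of $\log|a_j|$ on $J$ is at most $C$. At each $c\in J$ the two largest terms of the relation are comparable in absolute value, so $\log|g(c)|$ lies within $C$ of one of boundedly many numbers. By continuity its oscillation on $J$ is at most $C$. Hence $L\ell\le C$.
\end{proof}

\begin{lm}\label{lm:limit}
A sequence of semialgebraic subsets of $\R^m$ of bounded complexity has a subsequence whose indicator functions converge pointwise to that of a semialgebraic set.
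\end{lm}
\begin{proof}
It suffices to show that, for polynomials $Q_n$ in a finite-dimensional space $V$, the functions $\operatorname{sign}Q_n$ converge pointwise along a subsequence to a semialgebraic function. Use induction on $\dim V$. Unless $Q_n=0$ infinitely often, we may normalize and assume $Q_n\to Q\ne0$. Where $Q\ne0$, the signs converge to $\operatorname{sign}Q$. Where $Q=0$, the polynomial $Q_n$ agrees with its projection along $Q$ onto a complement of $\R Q$ in $V$, and the induction hypothesis applies.
\end{proof}

\begin{lm}\label{lm:level}
Let $f,g$ be polynomials of degree at most $k$ on $\R^m$, and let $\Delta>0$. There is a set $Z\subset\R$ of measure at most $C_0\Delta$, where $C_0=C_0(k,m)$, with the following property. For $c\notin Z$, the set
\[
\Omega_c=\{y:\ |y|\le2,\ |f(y)|\le1,\ |g(y)-c|\le\Delta\}
\]
carries a $(C_0/\Delta)$-Lipschitz vector field $u$ with
\begin{equation}\label{eq:level}
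\dd g[u]\ge1/2,\qquad|u|\le1/\Delta,\qquad|\dd f[u]|\le1/\Delta.
\end{equation}
\end{lm}
\begin{proof}
Call a $2^m$-tuple $(y_l)$, with repetitions allowed, \emph{bad} if there are no vectors $u_l$ that satisfy \eqref{eq:level} at $y_l$ and $|u_l-u_{l'}|\le|y_l-y_{l'}|/\Delta$. Let $Z$ be the set of $c$ for which $\Omega_c$ contains a bad tuple. For $c\notin Z$, the finiteness principle provides the field.

On $Z$, select a bad tuple $(y_l(c))$ in $\Omega_c$ with bounded complexity. Apply the first bound of Lemma \ref{lm:one} to $y_l(c)$ and $f(y_l(c))$ with $L=1/\Delta$, and to $g(y_l(c))-c$ with $L=1/2$. Apply the second to $y_l(c)-y_{l'}(c)$ with $L=1/\Delta$. For $c\in Z$ outside a set of measure $C\Delta$, the vectors $u_l=y_l'(c)$ would contradict badness. So $Z$ has measure at most $C\Delta$.
\end{proof}

Now let $(f_n)$ be a sequence of polynomials of bounded degree on $\R^m$. For $P\in\R^{m+1}$ and $\rho>0$, put $\Omega_n(P,\rho)=\{y:|(y,f_n(y))-P|\le\rho\}$. Call $(u,w)\in\R^m\times\R$ \emph{admissible at} $P$ if there is $L>0$ with the following property. For each $\theta>0$ there is $\rho>0$ such that, for all large $n$, the set $\Omega_n(P,\rho)$ carries an $L$-Lipschitz field $u_n$ with
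\begin{equation}\label{eq:adm}
|u_n-u|\le\theta,\qquad|\dd f_n[u_n]-w|\le\theta.
\end{equation}
The admissible vectors at $P$ form a linear space, and they remain admissible along subsequences.

\begin{lm}\label{lm:cells}
After passing to a subsequence, there is a finite partition of $\R^{m+1}$ into cells $S$ such that, for every $P\in S$, all vectors in $T_PS$ are admissible at $P$.
\end{lm}
\begin{proof}
Let $\mathcal X_n$ be the set of $(P,u,w,L,\theta,\rho)$ such that every $2^m$-tuple in $\Omega_n(P,\rho)$ carries an $L$-Lipschitz field satisfying \eqref{eq:adm}. These sets have bounded complexity. By Lemma \ref{lm:limit}, we may assume that they converge pointwise to a semialgebraic set $\mathcal X$. By the finiteness principle, $(u,w)$ is admissible at $P$ if and only if
\[
\exists L>0\ \ \forall\theta>0\ \ \exists\rho>0:\quad(P,u,w,L,\theta,\rho)\in\mathcal X.
\]
Thus admissibility is a semialgebraic condition.

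We claim that for any $C^1$ semialgebraic curve $P:[0,1]\to\R^{m+1}$, the vector $P'(c)$ is admissible at $P(c)$ for some $c$. Suppose not, and fix $L>0$. For each $c$ there is $\theta>0$ such that $(P(c),P'(c),L,\theta,\rho)\notin\mathcal X$ for all $\rho>0$. This persists when $\theta$ decreases, so a single $\theta$ works on a set of $c$ of measure greater than $1/2$. Fix $\rho>0$. By pointwise convergence, for some $n$ the set
\[
Z=\{c:(P(c),P'(c),L,\theta,\rho)\notin\mathcal X_n\}
\]
has measure greater than $1/2$. On $Z$, select a violating tuple $(y_l(c))$, with complexity bounded independently of $n,L,\theta,\rho$. Apply the first bound of Lemma \ref{lm:one} to $(y_l(c),f_n(y_l(c)))-P(c)$ with threshold $\theta$, and the second to $y_l(c)-y_{l'}(c)$ with threshold $L$. Outside a set of measure $C(\rho/\theta+1/L)$, the vectors $y_l'(c)$ form an $L$-Lipschitz field on the tuple satisfying \eqref{eq:adm}, which is impossible. Hence $1/2\le C(\rho/\theta+1/L)$. Choosing $L$ large and then $\rho$ small gives a contradiction, and the claim follows.

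For a cell $S$ of dimension $e\ge1$, let $S^{\rm bad}$ be the semialgebraic set of points at which some tangent vector to $S$ is not admissible. If $\dim S^{\rm bad}=e$, then by linearity one of the coordinate vector fields of $S$ is inadmissible throughout a non-empty open subset of $S$. A coordinate segment in that subset contradicts the claim. So $\dim S^{\rm bad}<e$.

Start with any partition into cells, and refine it so that every old cell $S$ and every $S^{\rm bad}$ is a union of new cells. A new cell contained in $S\setminus S^{\rm bad}$ has no bad points, since its tangent spaces lie in those of $S$. The largest dimension of a cell with bad points therefore decreases. After finitely many refinements no such cell is left.
\end{proof}

\subsection{Perturbed gradient flows of polynomials}\label{A2}
Fix a dimension $D$, on which all constants may depend. Let $f(t,x)$ be a polynomial on $\R\times\R^D$, and write $\nabla f$ for its gradient in $x$. For any path $x$, put $x_{st}=x(t)-x(s)$. A continuous path $x$ on a compact interval is a \emph{$\delta$-trajectory} of $f$ if
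\[
W(t)=x(t)+\int^t\nabla f(u,x(u))\,du\qquad\text{satisfies}\qquad|W_{st}|\le\delta|t-s|^\alpha.
\]
We always write $z(t)=f(t,x(t))$. If $x$ is a $\delta$-trajectory on $[s,s+\tau]$ and $r^2=E\tau$ with $r,E>0$, then for any $x_0,z_0$ the rescaling
\begin{equation}\label{eq:scale}
\tilde x(u)=\frac{x(s+\tau u)-x_0}{r},\qquad\tilde f(u,y)=\frac{f(s+\tau u,x_0+ry)-z_0}{E}
\end{equation}
gives a $(\delta\tau^\alpha/r)$-trajectory $\tilde x$ of $\tilde f$ on $[0,1]$.

A map $v$ with values in $\R^D$ is \emph{$L$-controlled} if $|v_{st}|\le L(|t-s|+|x_{st}|)$. An \emph{$(L,\kappa)$-frame} for a trajectory is an $L$-controlled map $b$ such that $|b|\le\kappa$ and $|\partial_tf+b\cdot\nabla f|\le\kappa$ along the trajectory. If $f$ does not depend on $t$, then $b=0$ is a frame. Our first goal is the energy inequality
\begin{equation}\label{eq:energy}
\frac{|x_{st}|^2}{2(t-s)}+z_{st}\le B(t-s)^\eta\qquad\text{for all }s<t,
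\end{equation}
with a constant $B$ that does not depend on the coefficients of $f$. We begin with a version of the estimate of \citet{Young}.

\begin{lm}\label{lm:young}
Let $x$ be a $1$-trajectory on $[s,t]$ that satisfies \eqref{eq:energy}, with $t-s\le1$ and $B\ge0$. If $v$ is $L$-controlled, then for some $C=C(\eta)$,
\[
\Big|\int_s^tv(u)\cdot\nabla f(u,x(u))\,du-v(s)\cdot(W_{st}-x_{st})\Big|\le CL(t-s)\big(|z_{st}|+(1+B)(t-s)^\eta\big).
\]
\end{lm}
\begin{proof}
Divide $[s,t]$ into $2^j$ intervals $[u,u']$ of length $h=2^{-j}(t-s)$, and put $I_j=\sum v(u)\cdot(W-x)_{uu'}$. Then $I_0=v(s)\cdot(W_{st}-x_{st})$, and $I_j$ tends to the integral because $(W-x)'=\nabla f$. The difference $I_j-I_{j-1}$ is a sum of products of an increment of $v$ over one interval and an increment of $W-x$ over the next. Hence
\[
|I_j-I_{j-1}|\le CL\sum\big(h^{1+\eta}+|x_{uu'}|^2\big).
\]
By \eqref{eq:energy} and telescoping, $\sum|x_{uu'}|^2\le2h|z_{st}|+2B(t-s)h^\eta$. Summing over $j\ge1$ proves the lemma.
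\end{proof}

For a sequence of trajectories $x_n$, call $P\in\R^{D+2}$ a \emph{limit point} if $(t_n,x_n(t_n),z_n(t_n))\to P$ along the whole sequence, for some times $t_n$.

\begin{lm}\label{lm:secant}
Let $f_n(t,x)$ be polynomials for which the conclusion of Lemma \ref{lm:cells} holds, with $m=D+1$. Let $x_n$ be $\delta_n$-trajectories of $f_n$ on a common interval of length at most one, with $\delta_n\to0$. Suppose that they satisfy \eqref{eq:energy} with a common $B$, and have $(L_0,\kappa_n)$-frames $b_n$ with $\kappa_n$ bounded.

Let $P=(t^*,x^*,z^*)$ and $P^j=(t^j,x^j,z^j)\to P$ be limit points in the same cell $S$, with $t^j\ne t^*$. Then $S$ is a graph over $S'$, and $(P^j-P)/(t^j-t^*)$ converges to the unique vector $(1,v,w)\in T_PS$ such that
\begin{equation}\label{eq:velocity}
v\cdot v'+w'=0\qquad\text{for all }(0,v',w')\in T_PS.
\end{equation}
If $\kappa_n\to0$, then moreover $w=-|v|^2$.
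\end{lm}
\begin{proof}
Let $(a',v',w')\in T_PS$, and assume that $a'=0$ or $\kappa_n\to0$. Fix $\theta\in(0,1)$, and take the radius $\rho$ and the fields $u_n=(a_n,v_n)$ given by admissibility of this vector.

Let $s_n<s_n'$ be the times that approximate $P$ and $P^j$, in increasing order, and put $h_n=s_n'-s_n$. For $s\in[s_n,s_n']$, \eqref{eq:energy} gives
\begin{gather*}
z_n(s_n')-Bh_n^\eta\le z_n(s)\le z_n(s_n)+Bh_n^\eta,\\
|x_n(s)-x_n(s_n)|^2\le2h_n\big(|z_n(s_n')-z_n(s_n)|+2Bh_n^\eta\big).
\end{gather*}
So, for $j$ large and then $n$ large, $(s,x_n(s))\in\Omega_n(P,\rho)$ throughout $[s_n,s_n']$. Along this part of the path define $V_n=v_n-a_nb_n$. It is $C$-controlled, with $C$ independent of $\theta,j,n$, and
\[
V_n\cdot\nabla f_n=\dd f_n[u_n]-a_n(\partial_tf_n+b_n\cdot\nabla f_n).
\]
For large $n$ we have $|a_n|\kappa_n\le(|a'|+\theta)\kappa_n\le C\theta$, so $|V_n-v'|\le C\theta$ and $|V_n\cdot\nabla f_n-w'|\le C\theta$. Apply Lemma \ref{lm:young} and let $n\to\infty$. With $\ell_j=|(t^j-t^*,x^j-x^*)|$, we get
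\[
|v'\cdot(x^j-x^*)+w'(t^j-t^*)|\le C\ell_j\big(\theta+|z^j-z^*|+|t^j-t^*|^\eta\big).
\]
As $\theta$ is arbitrary, every accumulation point $(\bar a,\bar v)$ of the unit vectors $(t^j-t^*,x^j-x^*)/\ell_j$ satisfies
\begin{equation}\label{eq:test}
v'\cdot\bar v+w'\bar a=0.
\end{equation}

The vector $(\bar a,\bar v)$ is tangent to $S'$, so it lifts to some $(\bar a,\bar v,\bar w)\in T_PS$. If $\bar a=0$, using this lift in \eqref{eq:test} gives $\bar v=0$, which is impossible for a unit vector. Thus $\bar a\ne0$. Then \eqref{eq:test} shows that $(0,0,1)\notin T_PS$, so $S$ is a graph. It follows that the quotients $(P^j-P)/(t^j-t^*)$ are bounded, and each of their accumulation points $(1,v,w)$ lies in $T_PS$ and satisfies \eqref{eq:velocity}.

Two vectors with these properties differ by some $(0,v',w')\in T_PS$ with $v'\cdot v'=0$. Then $v'=0$, and $w'=0$ because $S$ is a graph. This proves uniqueness and convergence. If $\kappa_n\to0$, we may use $(1,v,w)$ itself in \eqref{eq:test}, which gives $|v|^2+w=0$.
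\end{proof}

\begin{lm}\label{lm:energy}
For all $k$ and $L_0$ there is $B>0$ such that \eqref{eq:energy} holds for every $1$-trajectory of a polynomial of degree at most $k$, on an interval of length at most one, that has an $(L_0,L_0)$-frame.
\end{lm}
\begin{proof}
For each such trajectory, $x$ and $z$ are $\alpha$-H\"older, so \eqref{eq:energy} holds with some finite constant. Suppose that the best constants $B_n$ of a sequence of trajectories tend to infinity. For the $n$th one, choose an interval $[s,t]$, of length $\tau_n$, on which the left side of \eqref{eq:energy} is at least $B_n\tau_n^\eta/2$. Rescale it by \eqref{eq:scale} with
\[
E_n=B_n\tau_n^\eta+|x_{st}|^2/\tau_n,\qquad x_0=x(s),\qquad z_0=z(s),
\]
and call the results $x_n,z_n,f_n$. Then $x_n$ is a $B_n^{-1/2}$-trajectory on $[0,1]$, it satisfies \eqref{eq:energy} with $B=1$, and
\begin{equation}\label{eq:blow}
x_n(0)=0,\qquad z_n(0)=0,\qquad|x_n(1)|\le1,\qquad|x_n(1)|^2+z_n(1)\ge1/2.
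\end{equation}
Multiply the original frame by $(\tau_n/E_n)^{1/2}\le B_n^{-1/2}$. Under the rescaling, $\partial_tf+b\cdot\nabla f$ is then multiplied by $\tau_n/E_n$. So $x_n$ has an $(L_0,L_0B_n^{-1/2})$-frame once $B_n\ge1$.

By \eqref{eq:energy} and \eqref{eq:blow}, $-3/2\le z_n\le1$, and the $x_n$ are uniformly $1/2$-H\"older. Pass to a subsequence along which $x_n\to x$ uniformly and Lemma \ref{lm:cells} applies. Put $e=x(1)$ and
\[
\psi(t,y,z)=z+2e\cdot y-(|e|^2+1/4)t,\qquad\psi_n(t)=\psi(t,x_n(t),z_n(t)).
\]
Then $\psi_n(0)=0$ and $\liminf\psi_n(1)\ge1/4$. Since $|e|\le1$, \eqref{eq:energy} also gives $\psi_n(t)-\psi_n(s)\le3(t-s)^\eta$ for $s<t$.

For $c\in(0,1/8)$ and large $n$, let $t_n(c)$ be the first time at which $\psi_n=c$. These functions of $c$ are increasing, so by Helly's selection theorem we may assume that $t_n(c)\to t(c)$ for all $c$. For $c<c'$ we have $c'-c\le3(t(c')-t(c))^\eta$, so $t(\cdot)$ is strictly increasing. The equation $\psi_n(t_n(c))=c$ shows that $z_n(t_n(c))$ converges too. We obtain uncountably many limit points $P(c)$, with distinct times $t(c)$ and $\psi(P(c))=c$.

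Some cell contains uncountably many of them. Hence one of them, $P(c)$, is the limit of others, $P(c_j)$, in the same cell. By Lemma \ref{lm:secant},
\[
\frac{c_j-c}{t(c_j)-t(c)}\longrightarrow-|v|^2+2e\cdot v-|e|^2-\frac14\le-\frac14.
\]
This contradicts the fact that $t(\cdot)$ is increasing.
\end{proof}

The next lemma is the one-step improvement on which the schedule is based. A \emph{dyadic interval} is an interval $[j\ell,(j+1)\ell]$ with $j$ an integer and $\ell$ an integer power of two.

\begin{lm}\label{lm:flat}
For all integers $k,q\ge1$ there are $\delta_0\in(0,1]$ and an integer $m_0$ with the following property. Let $x$ be a $\delta_0$-trajectory on $[0,1]$ of a polynomial of degree at most $k$, with $|x|\le1$ and $|z|\le1$. Then there are a dyadic interval in $[0,1]$ of length $h=2^{-m}$, $1\le m\le m_0$, and polynomials $\tilde Q:\R\to\R^D$ and $\tilde U:\R\to\R$ of degree at most $q$, such that on this interval
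\begin{equation}\label{eq:flat}
|\tilde Q'|\le1/h,\qquad|x-\tilde Q|\le h^q,\qquad|z+\tilde Q'\cdot(x-\tilde Q)-\tilde U|\le h^q.
\end{equation}
\end{lm}
\begin{proof}
Otherwise, for each $n$ there is a $(1/n)$-trajectory $x_n$ of a polynomial $f_n$ of degree at most $k$, with $|x_n|,|z_n|\le1$, for which the conclusion fails for all $m\le n$. We show that on some interval a subsequence of $(x_n,z_n)$ converges uniformly to a smooth curve.

\emph{Compactness.} Apply Lemma \ref{lm:level} on $\R^{1+D}$ with $f=f_n$, $g(t,x)=t$ and $\Delta=\min\{1/4,1/(4C_0)\}$. Choose $c_n\in[1/4,3/4]$ outside the exceptional set, and let $(a_n,v_n)$ be the resulting field. Since $a_n\ge1/2$, the quotient $v_n/a_n$ evaluated along the path is an $(L_0,L_0)$-frame on $[c_n-\Delta,c_n+\Delta]$, with $L_0$ independent of $n$. Along a subsequence, these intervals contain a common interval $J$ of positive length. By Lemma \ref{lm:energy}, \eqref{eq:energy} holds on $J$ with a common $B$. In particular, the $x_n$ are equicontinuous on $J$, and
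\begin{equation}\label{eq:oneside}
z_n(t)-z_n(s)\le B(t-s)^\eta\qquad\text{for }s<t\text{ in }J.
\end{equation}
Pass to a subsequence along which $x_n\to x$ uniformly on $J$, $z_n$ converges at the rational points of $J$, and Lemma \ref{lm:cells} applies.

The limit of $z_n$ on the rationals is bounded and satisfies \eqref{eq:oneside}. It therefore has left and right limits at every interior point of $J$, and these agree outside a countable set. Let $J_0$ be the set where they agree, and $z(t)$ their common value. Then $z$ is continuous on $J_0$. Using \eqref{eq:oneside} with rational times on both sides of $t$ shows that $z_n(t)\to z(t)$ for $t\in J_0$. So $P(t)=(t,x(t),z(t))$ is a limit point that depends continuously on $t\in J_0$.

\emph{Smoothness on an interval.} There are finitely many cells, so for one of them, $S$, the set $\{t\in J_0:P(t)\in S\}$ is dense in an open interval. Take $t_0$ in this set and this interval. As $S$ is locally closed, it meets a small closed ball around $P(t_0)$ in a compact set. By continuity and density, $P(t)$ lies in this compact set for all $t\in J_0\cap J_1$, where $J_1$ is a small open interval around $t_0$. It follows that $(t,x(t))\in S'$ for all $t\in J_1$.

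Lemma \ref{lm:secant} now applies at every $t\in J_0\cap J_1$. It shows that $S$ is the graph of a smooth function $\varphi$, and that the time coordinate has non-zero differential on $S'$ near $(t_0,x(t_0))$. There the spaces $\{v':(0,v')\in TS'\}$ have constant dimension, so \eqref{eq:velocity} defines a smooth tangent field $(1,v)$ on $S'$. Shrink $J_1$ so that the curve stays in this region. For $t\in J_0\cap J_1$, the difference quotients of $x$ at $t$ converge to $v(t,x(t))$ along $J_0$, and hence along all times, by density and continuity.

Thus $x$ is continuous, and outside a countable set its derivative exists and equals the continuous function $v(t,x(t))$. So $x$ is $C^1$, and $(t,x(t))$ is an integral curve of a smooth field. Consequently $x$ and $\bar z(t)=\varphi(t,x(t))$ are $C^\infty$ on $J_1$. We have $z_n\to\bar z$ on a dense subset of $J_1$. Applying \eqref{eq:oneside} between the points of a fine finite grid in that subset shows that the convergence is uniform on compact subintervals.

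\emph{Conclusion.} Inside a fixed compact subinterval of $J_1$, take a dyadic interval of length $h$, and let $\tilde Q,\tilde U$ be the Taylor polynomials of degree $q$ of $x,\bar z$ at its left endpoint. The remainders are $\mathcal O(h^{q+1})$ and $\tilde Q'=\mathcal O(1)$. For a small fixed $h$, the inequalities \eqref{eq:flat} hold strictly for $(x,\bar z)$. They then hold for $(x_n,z_n)$ when $n$ is large, a contradiction.
\end{proof}

The last lemma of this section will let us confine a path to a ball in which the cost function is nearly a polynomial.

\begin{lm}\label{lm:cross}
For each $k$ there are $\delta_1\in(0,1]$ and $C$ with the following property. Fix a polynomial $g$ of degree at most $k$ on $\R^D$ and a closed ball of radius $2r$. Call a path $x$ on $[s,s+\tau]$ a \emph{crossing} if it stays in the ball, $|x(s+\tau)-x(s)|=r$, and it is a $(\delta_1r\tau^{-\alpha})$-trajectory of $g$.
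\begin{itemize}
\item[\rm(i)] The drop $E=g(x(s))-g(x(s+\tau))$ of a crossing is at least $r^2/(4\tau)$.
\item[\rm(ii)] For each $E_0>0$, a single set of measure at most $CE_0$ contains the value intervals $[g(x(s+\tau)),g(x(s))]$ of all crossings with $E_0\le E\le2E_0$.
\end{itemize}
\end{lm}
\begin{proof}
Let $x_0$ be the center of the ball. By \eqref{eq:scale}, a crossing rescales to a $\delta_1$-trajectory $\tilde x$ on $[0,1]$ of $\tilde g(y)=\tau r^{-2}g(x_0+ry)$, with $|\tilde x|\le2$ and $|\tilde x_{01}|=1$. Lemma \ref{lm:energy}, applied with the zero frame to the $1$-trajectory $\tilde x/\delta_1$ of $\delta_1^{-2}\tilde g(\delta_1\,\cdot)$, shows that $\tilde x$ satisfies \eqref{eq:energy} with constant $B\delta_1^2$. Choose $\delta_1$ so that $B\delta_1^2\le1/4$. Then $\tilde E=\tau E/r^2\ge1/4$, which is (i).

By \eqref{eq:energy} again, $\tilde g(\tilde x)$ stays within $1/4\le\tilde E$ of the interval between its end values. So, in the setting of (ii), $g(x)$ stays within $2E\le4E_0$ of any point $c$ of the value interval. Apply Lemma \ref{lm:level} to $g(x_0+r\,\cdot)$, with $f=0$ and $\Delta=KE_0$, where $K\ge4$. If $c\notin Z$, the field $u$ is defined along $\tilde x$, and Lemma \ref{lm:young} gives
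\[
\frac{\tau}{2r^2}\le\int_0^1u(\tilde x)\cdot\nabla\tilde g(\tilde x)\le\frac{C(1+\tilde E)}{\Delta}\le\frac{5C\tilde E}{\Delta}\le\frac{10C}{K}\,\frac{\tau}{r^2}.
\]
This is false for a large constant $K$. Hence the value interval lies in $Z$, which has measure at most $C_0KE_0$.
\end{proof}

\subsection{A checkpoint with small displacement}\label{A3}
From now on, $\sigma=2^{-N}$ and $\nu=\sigma^{1-2\eta}$.

\begin{lm}\label{lm:core}
Let $F\in C^\infty(\R^D)$ have compact support, and let $x$ be a continuous path on $[0,2^N]$ in a fixed ball of $\R^D$. Put $W(t)=x(t)+\int_0^t\nabla F(x(u))\,du$. Suppose that for every $a\in A$ and every integer $\ell\ge1$ with $a+\ell\le2^N$,
\begin{equation}\label{eq:noise}
|W_{st}|\le\nu\,\ell^{1-\alpha}|t-s|^\alpha\qquad\text{for }s,t\in[a,a+\ell].
\end{equation}
If $N$ is large, then $|x(a+1)-x(a)|\le C\sigma^{1-\beta}$ for some $a\in A$. The constant and the threshold on $N$ depend only on $D$, $\beta$, the ball and the $C^{k_0+1}$ norm of $F$, where $k_0=\lceil32D/\beta\rceil$.
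\end{lm}
\begin{proof}
\emph{Step 1: a long stay in a small ball.} Put $r=\sigma^{\beta/(16D)}$ and $\ell_0=2^{N-\lfloor\beta N/2\rfloor}$. Cover the fixed ball by at most $Cr^{-D}$ balls of radius $r$. Since $r^{k_0}\le\sigma^2$, on the double of each ball the Taylor polynomial $g$ of $F$ of degree $k_0$ at the center satisfies
\begin{equation}\label{eq:taylor}
|F-g|+|\nabla F-\nabla g|\le C\sigma^2.
\end{equation}
Together with \eqref{eq:noise}, this gives the following for large $N$.
\begin{quote}
$(*)$ For $a,\ell$ as in \eqref{eq:noise}, $x$ is a $(2\nu\ell^{1-\alpha})$-trajectory of $g$ on any subinterval of $[a,a+\ell]$ during which it stays in the doubled ball.
\end{quote}
Cut the path at times $0=s_0<s_1<\cdots$, where $s_{j+1}$ is the first time after $s_j$ at which $|x-x(s_j)|=r$. There are finitely many pieces, the last possibly incomplete. Assign to each piece a doubled ball that contains it. We claim that some piece has duration at least $2\ell_0$.

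Suppose not. For a complete piece of duration $\tau<2\ell_0$ and large $N$,
\[
2\nu\,2^{N(1-\alpha)}\tau^\alpha=2\sigma^{-2\eta}(\sigma\tau)^\alpha\le C\sigma^{\beta/4-\beta/16}\le\delta_1r.
\]
By $(*)$ with $a=0$ and $\ell=2^N$, the piece is a crossing in the sense of Lemma \ref{lm:cross}. Its drop lies between $r^2\sigma/8$ and $C$, so it is much larger than the error in \eqref{eq:taylor}. Hence $F(x(s_j))$ is decreasing in $j$, and the open interval $(F(x(s_{j+1})),F(x(s_j)))$ contains the middle half of the value interval of the crossing. These middle halves are therefore disjoint.

By Lemma \ref{lm:cross}(ii), at most $C$ complete pieces belong to a given ball and have drops in a given range $[E_0,2E_0]$. At most $CN$ such ranges are needed. Adding up the durations gives
\[
2^N\le CNr^{-D}\ell_0\le CN\sigma^{\beta/2-\beta/16}\,2^N,
\]
which is false for large $N$. This proves the claim. We obtain a dyadic interval $I_0$ of length $\ell_0$ during which $x$ stays in one doubled ball. Let $g$ be the polynomial of that ball. The left endpoint of $I_0$ has at most $\beta N/2$ non-zero binary digits.

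\emph{Step 2: one refinement.} Let $q=\lceil8/\beta\rceil+1$, take $\delta_0,m_0$ from Lemma \ref{lm:flat} with $k=k_0q$, and put $\mu_*=2\nu/\delta_0$. For large $N$, $\sigma\le\mu_*<1$. Call a dyadic interval $I=[a,a+\ell]\subset I_0$ \emph{$\mu$-flat} if there are polynomials $Q$ and $U$, of degrees at most $q$ and $2q$, such that on $I$
\begin{equation}\label{eq:muflat}
|x-Q|\le\mu\ell,\qquad|g(x)+Q'\cdot(x-Q)-U|\le\mu^2\ell.
\end{equation}
Suppose that $I$ is $\mu$-flat, with $a\in A$, $\mu\ge\mu_*$ and $\ell\ge2^{qm_0}$. Writing $t=a+\ell u$, define
\[
\tilde x(u)=\frac{x(t)-Q(t)}{\mu\ell},\qquad f(u,y)=\frac{g(Q(t)+\mu\ell y)+\mu\ell\,Q'(t)\cdot y-U(t)}{\mu^2\ell}.
\]
The polynomial $f$ has degree at most $k$, and $\nabla f(u,\tilde x(u))=(\nabla g(x(t))+Q'(t))/\mu$. Up to an additive constant, we thus have
\[
\tilde x(u)+\int_0^u\nabla f=\frac1{\mu\ell}\Big(x(t)+\int_a^t\nabla g(x)\Big).
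\]
By $(*)$, $\tilde x$ is a $(2\nu/\mu)$-trajectory of $f$, and $2\nu/\mu\le\delta_0$. By \eqref{eq:muflat}, $\tilde x$ and $\tilde z=f(\cdot,\tilde x)$ are bounded by one. Lemma \ref{lm:flat} gives $h=2^{-m}$, polynomials $\tilde Q,\tilde U$, and an interval that corresponds to a dyadic interval $I'\subset I$ of length $h\ell$. Set
\[
Q_+(t)=Q(t)+\mu\ell\,\tilde Q(u),\qquad U_+(t)=U(t)-\mu\ell\,Q'(t)\cdot\tilde Q(u)+\mu^2\ell\,\tilde U(u).
\]
These have degrees at most $q$ and $2q$, and substitution gives
\[
g(x)+Q_+'\cdot(x-Q_+)-U_+=\mu^2\ell\,\big(\tilde z+\tilde Q'\cdot(\tilde x-\tilde Q)-\tilde U\big).
\]
Hence, on $I'$,
\begin{equation}\label{eq:step}
|x-Q_+|\le\mu\ell h^q,\quad|g(x)+Q_+'\cdot(x-Q_+)-U_+|\le\mu^2\ell h^q,\quad|Q_+'-Q'|\le2^{m_0}\mu.
\end{equation}
With the polynomials $Q_+,U_+$, we can make either of two moves.
\begin{itemize}
\item[(I)] Pass to $I'$, which is $\mu_+$-flat for $\mu_+=\max\{\mu h^{(q-1)/2},\mu_*\}$.
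\item[(II)] Pass to the initial segment of $I'$ of length $h^q\ell\ge1$, which is $\mu$-flat.
\end{itemize}
In both cases the new left endpoint is $a+jh\ell$ with $0\le j<2^m$, so it gains at most $m$ non-zero digits.

\emph{Step 3: iteration.} For large $N$, the interval $I_0$ is $1$-flat with constant polynomials. Starting from it, make move (I) until $\mu=\mu_*$, and then make move (II) as long as $\ell\ge2^{qm_0}$.

Since $\mu_*\ge2^{-N}$, the values of $m$ in the first phase add up to at most $2N/(q-1)+m_0\le\beta N/4+m_0$. A move in the second phase divides the length by $2^{qm}$, so there they add up to at most $N/q\le\beta N/8$. These bounds hold for every initial sequence of moves. For large $N$, every left endpoint reached thus has at most $7\beta N/8+m_0\le\beta N$ non-zero digits, and belongs to $A$. Throughout the first phase, $\ell\ge2^{(1-\beta)N}\ge2^{qm_0}$. By induction, the hypotheses of Step 2 hold at every move.

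On the interval $[a,a+\ell]$ reached at the end of the first phase, $|Q-x(a)|\le4r+\mu_*\ell$. Markov's inequality for polynomials of degree $q$ gives $|Q'|\le C(1/\ell+\mu_*)\le C(\sigma^{1-\beta}+\mu_*)$ there. The second phase has at most $N$ moves. By \eqref{eq:step}, on the final interval
\[
|Q'|\le C(\sigma^{1-\beta}+N\mu_*)\le C\sigma^{1-\beta}.
\]
The final interval $[a,a+\ell]$ has $a\in A$ and $1\le\ell<2^{qm_0}$. Therefore $|x(a+1)-x(a)|\le\sup|Q'|+2\mu_*\ell\le C\sigma^{1-\beta}$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm}]
By enlarging $C_p$, we may assume that $N$ is large.

\emph{Embedding.} By the theorem of \citet{Nash}, a relatively compact neighborhood of $\K$ is isometric to a smooth submanifold of some $\R^D$. Compose $\Lc/(1-\zeta)$ with the normal projection of a tubular neighborhood, and multiply by a cutoff equal to one near $\K$. This gives a compactly supported $F\in C^\infty(\R^D)$ with $F=\Lc/(1-\zeta)$ and $\nabla F=\nabla\Lc/(1-\zeta)$ at all points of $\M$ near $\K$. Uniformly for $\lambda\in\K$ and small $Y\in T_\lambda\M$, we have in $\R^D$
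\begin{equation}\label{eq:second}
R_\lambda(-Y)=\lambda-Y+\mathcal O(|Y|^2),\qquad\Gamma_{\lambda\to R_\lambda(-Y)}(Y)=Y+\mathcal O(|Y|^2).
\end{equation}

\emph{The good event.} Let $\iota$ be the smaller of $\overline T_N$ and the first index $i$ with $\lambda_i\notin\K$. The vectors $\xi_i=\Delta M_i\mathbf 1_{\{i<\iota\}}$ are martingale differences in $\R^D$ with bounded moments. The inequalities of Burkholder and Minkowski give $\|\sum\gamma_l\xi_l\|_{L^p}\le C_p(\sum\gamma_l^2)^{1/2}$ for $p\ge2$ and any block of consecutive indices. By \eqref{eq:cost}, there are at most $\sigma^{-6}$ blocks. Put $\Lambda=\sigma^{-\eta/8}$. Markov's inequality with a high moment shows that, for every $p$, with probability at least $1-C_p\sigma^p$,
\begin{equation}\label{eq:good}
\Big|\sum_{i\le l<i'}\gamma_l\xi_l\Big|\le\Lambda\Big(\sum_{i\le l<i'}\gamma_l^2\Big)^{1/2}\qquad\text{for all }0\le i<i'\le\overline T_N.
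\end{equation}
We work on this event, where in particular $|\xi_i|\le\Lambda$.

\emph{Reduction to a perturbed flow.} Let $t_i=\sum_{l<i}\gamma_l$, so that epoch $j$ occupies the time interval $[j,j+1]$. Recall that $\sigma^2\le\gamma_i\le\sigma$. Put $Y_{-1}=0$. By \eqref{eq:second}, as long as $|Y_{i-1}|$ is small and $i<\iota$,
\[
|Y_i|\le\tfrac{1+\zeta}2|Y_{i-1}|+C\Lambda\gamma_i.
\]
Since $\Lambda\sigma\to0$, induction and summation give, for $0\le i<i'\le\iota$,
\begin{equation}\label{eq:Y}
|Y_i|\le C\Lambda\sigma,\qquad\sum_{i\le l<i'}\big(|Y_l|^2+|Y_{l-1}|^2\big)\le C\Lambda^2\sigma\,(t_{i'}-t_i+\sigma).
\end{equation}
We use the usual change of variable for the heavy-ball method \citep{GFJ}, $x_i=\lambda_i-\frac{\zeta}{1-\zeta}Y_{i-1}$ for $i\le\iota$. By \eqref{eq:rec} and \eqref{eq:second}, for $i<\iota$,
\begin{equation}\label{eq:x}
x_{i+1}-x_i=-\gamma_i\nabla F(\lambda_i)-\frac{\gamma_i\xi_i}{1-\zeta}+\mathcal O\big(|Y_i|^2+|Y_{i-1}|^2\big).
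\end{equation}
Define $x(t)$ on $[0,t_\iota]$ by linear interpolation of the values $x(t_i)=x_i$. Continue it up to time $2^N$ by $\dot x=-\nabla F(x)$, and define $W$ as in Lemma \ref{lm:core}. Then $W$ is constant after $t_\iota$. Moreover $|x_i-\lambda_i|\le C\Lambda\sigma$ for $i\le\iota$, and $|x(t)-\lambda_i|\le C\Lambda\sigma$ on $[t_i,t_{i+1}]$ for $i<\iota$. As $\gamma_i\ge\sigma^2$, \eqref{eq:x} shows that $W$ is $C\Lambda^2$-Lipschitz.

Let $a$ and $\ell$ be as in \eqref{eq:noise}. By \eqref{eq:sched}, all steps in $[a,a+\ell]$ have size at most $\sigma^2\ell$. Let $s<t\le t_\iota$ lie in this interval, and put $h=t-s$. If $s$ and $t$ are among the $t_i$, then $\sigma^2\le h\le\ell$, and \eqref{eq:good}--\eqref{eq:x} give
\[
|W_{st}|\le C\Lambda\sigma\sqrt{\ell h}+C\Lambda^2\sigma(h+\sigma)\le C\Lambda^2\sigma\sqrt{\ell h}.
\]
If $s$ and $t$ belong to a single step, then $h\le\sigma^2\ell$, and the Lipschitz bound gives the same estimate. Any interval consists of whole steps and at most two partial ones. Hence, for all $s<t$ in $[a,a+\ell]$,
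\[
|W_{st}|\le C\Lambda^2\min\{h,\sigma\sqrt{\ell h}\}\le C\Lambda^2h^\eta\big(\sigma\sqrt{\ell h}\big)^{1-\eta}=C\Lambda^2\sigma^{1-\eta}\ell^{1-\alpha}h^\alpha.
\]
So \eqref{eq:noise} holds for large $N$.

\emph{One epoch.} Put $\omega_j=\sup_{j\le t\le j+1}|W(t)-W(j)|$ and $G_j=|\nabla F(x(j))|$. Let $\bar x$ be the exact gradient flow of $F$ with $\bar x(j)=x(j)$. On $[j,j+1]$, Gronwall's inequality gives $|x-\bar x|\le C\omega_j$ and $G_j/C\le|\nabla F(\bar x)|\le CG_j$. Since $\frac{d}{dt}F(\bar x)=-|\nabla F(\bar x)|^2$, Taylor's formula and $2uv\le u^2+v^2$ yield, for some $c>0$,
\begin{equation}\label{eq:epoch}
F(x(j+1))\le F(x(j))-cG_j^2+C\omega_j^2,\qquad\sup_{[j,j+1]}F(x)\le F(x(j))+C\omega_j.
\end{equation}
We also have $F(x(j))-F(x(j+1))\le G_j|x(j+1)-x(j)|+C|x(j+1)-x(j)|^2$. Combining this with \eqref{eq:epoch},
\begin{equation}\label{eq:grad}
G_j\le C\big(|x(j+1)-x(j)|+\omega_j\big).
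\end{equation}

\emph{Confinement.} Assume (a). Keeping only the first $\lfloor\beta N\rfloor$ of the $N$ binary digits of $j$ produces a checkpoint, so $1+d_j\le2\sigma^{\beta-1}$. By \eqref{eq:noise} with $\ell=1+d_j$, we have $\omega_j^2\le\nu^2(1+d_j)$. Thus $\sum_j\omega_j^2\le2\sigma^{\beta-4\eta}\to0$, and \eqref{eq:epoch} gives $\sup_tF(x(t))\le F(\lambda_0)+o(1)$. The point $\lambda_\iota$ is within $C\Lambda\sigma$ of both $x_\iota$ and $\lambda_{\iota-1}\in\K$. Hence $\Lc(\lambda_\iota)\le\Lc(\lambda_0)+1$ for large $N$, and $\lambda_\iota\in\K$. It follows that $\iota=\overline T_N$ and that all iterates lie in $\K$. Under (b) this holds by assumption. In both cases, $x$ stays in a fixed ball.

\emph{The output.} Lemma \ref{lm:core} gives $a\in A$ with $|x(a+1)-x(a)|\le C\sigma^{1-\beta}$. We have $|x(j)-X_j|\le C\Lambda\sigma$ for all $j$, and on $\K$ the distance $\dist$ is Lipschitz equivalent to the distance of $\R^D$. By the definition of $\widehat a$, therefore, $|x(\widehat a+1)-x(\widehat a)|\le C\sigma^{1-\beta}$. Since $\widehat a\in A$, \eqref{eq:noise} with $\ell=1$ gives $\omega_{\widehat a}\le\nu$. Now \eqref{eq:grad} yields
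\[
|\nabla\Lc(\widehat\lambda)|^2\le C\sigma^{2-2\beta}.
\]
Finally, $T<\overline T_{N+1}$. By \eqref{eq:cost} and the choice of $\beta$, this implies $\sigma^{2-2\beta}\le CT^{-1+\epsilon}$ and $\sigma\le2T^{-1/3}$. This proves \eqref{eq:main} with the stated probability. If (b) holds or $\nabla\Lc$ is bounded, the complementary event contributes $\mathcal O(1/T)$ to the expectation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(i) This is Le Cam's two-point argument. An algorithm learns about $\vartheta$ only through $B_0,\dots,B_{T-1}$. Put $b=1/(4\sqrt T)$. The Kullback--Leibler divergence between the laws of these variables for $\vartheta=b$ and $\vartheta=-b$ is $Tb\log\frac{1+b}{1-b}\le4Tb^2=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. Hence $\mathbb P_b(\widehat\lambda\le0)+\mathbb P_{-b}(\widehat\lambda>0)\ge1/2$. For one of the two values of $\vartheta$, we thus have $|\nabla\Lc_\vartheta(\widehat\lambda)|=|\widehat\lambda-\vartheta|\ge b$ with probability at least $1/4$.

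(ii) With $\gamma=T^{-\epsilon}$ and $\lambda_{-1}=\lambda_0=0$, the recursion reads
\[
\lambda_{i+1}=(1+\zeta-\gamma)\lambda_i-\zeta\lambda_{i-1}+\gamma B_i.
\]
For small $\gamma$, its characteristic roots satisfy $0\le r_2<r_1<1$, $(1-r_1)(1-r_2)=\gamma$ and $1-r_1\sim\gamma/(1-\zeta)$. We have $\lambda_i=\gamma\sum_{j<i}c_jB_{i-1-j}$, where $c_j=\sum_{l=0}^jr_1^lr_2^{j-l}\ge r_1^j$ and $\gamma\sum_{j\ge0}c_j=1$. So $|\lambda_i|\le1$. Since $\gamma T\to\infty$, for large $T$
\[
\E\lambda_T^2\ge\gamma^2\,\frac{1-r_1^{2T}}{1-r_1^2}\ge c\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The retraction is well defined because its second component equals $\frac12\Sigma+\frac12(\Sigma+U)\Sigma^{-1}(\Sigma+U)$. Both it and the transport are smooth.

For $\lambda$ in a compact set, each derivative of $q_\lambda(\theta)$ in $\lambda$ is bounded by $Ce^{-|\theta|^2/C}$, while $\log q_\lambda(\theta)$ and its derivatives grow polynomially in $\theta$. The growth condition on $h$ therefore allows differentiation under the integral to any order. So $\Lc$ is $C^\infty$, and the estimator \eqref{eq:score} is unbiased, with all moments bounded on compact sets.

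It remains to check (a). Let $\pi$ be the posterior. For any Borel set $S$, the data-processing inequality gives
\[
q_\lambda(S)\log\frac1{\pi(S)}\le\mathrm{KL}(q_\lambda\|\pi)+\log2.
\]
On a sublevel set of $\Lc$ there is thus a $\delta>0$ such that $\pi(S)\le\delta$ implies $q_\lambda(S)\le1/4$. Taking for $S$ the complement of a large ball bounds $|\mu|$ and the largest eigenvalue of $\Sigma$. Since $\pi$ has a density, there is $w>0$ such that every slab of width $w$ has $\pi$-measure at most $\delta$. Taking for $S$ such a slab, centered at $\mu$ and normal to an eigenvector of $\Sigma$, bounds the eigenvalues of $\Sigma$ from below. The sublevel set is closed, hence compact, and Theorem \ref{thm} applies.
\end{proof}

\end{document}
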